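# Incentivizing Social Information Sharing When Information Can Be Copied

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing platforms reward users who collect point-of-interest (PoI) information on costly routes with access to what others have collected. A user who can copy that information need not earn it. We determine how much welfare survives copying in the non-atomic routing game of Li and Duan, extended to arbitrary road networks and played by a new cohort each period. The platform knows an optimal flow and starts with one period's stock of PoIs. Each user has one account and may stay out. Every route of the optimal flow costs less than a fraction $\lambda<1$ of the PoI amount that this flow collects on any road segment that users value.

Suppose that users, once served, forward their information to later users along chains of at most $L$ users. Posted menus of access fractions and payments then have price of anarchy (PoA) zero already for $L=2$. We introduce *access ladders*, in which a user qualifies for the next piece of information by showing the previous one. For $\lambda L\le1$, ladders attain exactly the best PoA of all mechanisms, without knowing the forwarding network or any individual preference. The best PoA is $(1-\lambda)^{L-1}\ge1/e$ without money, and an explicit value of at least $1/2$ with payments that run no deficit. For $\lambda L>1$, every mechanism without a deficit has PoA zero. If users instead share only within cooperating coalitions of at most $L$ members, the threshold moves to $\lambda(1+\frac12+\dots+\frac1L)=1$. In that case we determine the best PoA exactly with money, and within a factor $1-\lambda$ without it.

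## I. Introduction

Location-based services depend on travelers who report traffic, shops and restaurants along their routes. Travelers prefer cheap routes, so a platform must pay for coverage of the others. It can pay with access to its PoI pool, or it can charge for access and pay drivers from the proceeds. In both cases the incentive rests on its ability to withhold information.

Consider a platform that unlocks today's reports for users who take a detour. One such user passes the reports to her colleagues, who pass them to their friends. None of these people has a reason to take a detour or pay a fee. The platform cannot see who copied from whom. Fewer users drive, the next pool is smaller, and access becomes a weaker reward. We ask how much copying such a platform can withstand, and which mechanism withstands it best.

Li, Courcoubetis and Duan [2] introduced content restriction and side payments for social information sharing. Li and Duan [1] consider $k$ paths and heterogeneous preferences. When travel costs are negligible, they report a PoA of $1/4$ for Adaptive Information Restriction (AIR) and $1/2$ for Adaptive Side-Payment (ASP). Access is also the reward in mechanisms for federated learning [3] and data exchange [4]. In these models, a user receives other people's data only through the mechanism. We remove this assumption. Our proofs do not use the bounds of these papers.

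The difficulty of selling copyable information goes back to Arrow [5]. Bakos et al. [6] and Galbreth et al. [7] study a seller's profit when buyers share in groups. Polanski [8] and Ali et al. [9] study bargaining with resale, and the latter recover the seller's profit by collecting prepayments before any release. Splitting information into pieces appears in [9] and [10]. Free riding on neighbors is studied in [11]. In our problem the information is produced by the same users whom it must motivate, and we optimize welfare over all mechanisms. Our upper bounds use the standard imitation inequalities of screening [12]. The harmonic number in our coalition results is akin to the logarithmic loss in money burning [13].

*Table I summarizes our results.* They hold in the model of Section II, where $\lambda$ bounds travel costs relative to PoI amounts and $L$ bounds the extent of copying.

**Table I. Best PoA over all mechanisms with voluntary participation and no deficit.** The function $\psi$ depends on the copying model and is given in (4).

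| Copying model | PoA is 0 if | Otherwise, without money | Otherwise, with money |
|---|---|---|---|
| Forwarding chains of at most $L$ users | $\lambda L>1$ | $(1-\lambda)^{L-1}\ge 1/e$ | $\psi(\lambda)/(1-\lambda)\ge 1/2$ |
| Coalitions of at most $L$ users | $\lambda\sum_{j\le L}1/j>1$ | $\prod_{j=2}^L(1-\lambda/j)$, within a factor $1-\lambda$ | $\psi(\lambda)/(1-\lambda)$ |

Our first mechanism uses no money. It sets aside a few ordered pieces of the pool, called rungs, and publishes the rest. One trip earns one rung, provided that the user can show the rung below it. A copied rung therefore qualifies its recipient for a new reward. Only the length of forwarding chains matters, so a user may have any number of sources and recipients.

Our second mechanism sells the rungs and pays drivers in cash. Money improves the guarantee below the threshold but does not move the threshold. At the threshold, the best PoA drops from a positive value to zero.

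Our upper bounds cover interactive, randomized and history-dependent mechanisms, and they hold in every equilibrium. They are worst-case bounds, proved on two paths with a linear PoI function. Together with the mechanisms, they show that organized collusion is far less harmful than casual forwarding. For $\lambda=0.1$, chains of eleven users defeat every mechanism, while coalitions of twelve thousand users can be tolerated.

Section II gives the model. Sections III and IV present the mechanisms, and Section V proves the upper bounds. Section VI derives consequences, and Section VII concludes.

## II. The Model and Preliminaries

### A. The Routing Game

The road network has a finite set of segments and a finite set of routes, each a set of segments. Route $P$ has a public cost $c(P)\ge0$. At least one route is *free*, meaning that its cost is zero. The $k$ parallel paths of [1] are the case of one segment per route.

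A flow $y$ is a probability distribution on routes. It has cost $c(y)=\sum_Py_Pc(P)$, puts mass $y_e$ on segment $e$, and collects an amount $U_e(y_e)$ of PoIs there. Each $U_e:[0,1]\to[0,\infty)$ is continuous, nondecreasing and concave. PoIs are divisible.

Each user has a private preference vector $w\ge0$ with $\sum_ew_e=1$. She values PoI amounts $(z_e)$ at $\sum_ew_ez_e$. Let $\bar w$ be the population mean, and call segment $e$ *valued* if $\bar w_e>0$. As in [1], the benchmark gives everyone full access:

$$V(y)=\sum_e\bar w_eU_e(y_e),\qquad SW(y)=V(y)-c(y),\qquad SW^*=\max_ySW(y).\tag{1}$$

Let $v(y)$ be the minimum of $U_e(y_e)$ over valued segments. For $0<\lambda<1$, call $y$ **$\lambda$-cheap** if every route it uses costs less than $\lambda v(y)$. Since $V(y)\ge v(y)$, such a flow satisfies

$$SW(y)\ge(1-\lambda)v(y)>0.\tag{2}$$

A *slice of size $s$* consists of an amount $s$ of PoIs from each valued segment. Every user values it at exactly $s$, whatever her preferences.

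A new unit mass of users from the same population arrives in each period $\tau=1,2,\dots$. The platform's *pool* consists of the PoIs collected in the preceding period, and older PoIs expire. The platform has a target flow $y$, and its first pool is the one that $y$ collects. We write $v=v(y)$. As usual in non-atomic models, independent random draws average out exactly.

### B. Two Models of Copying

**Forwarding.** Users are served one after another. Each has finitely many *sources* among the earlier users of her period. Before her turn, she receives a free copy of everything her sources hold, including what they copied. A user's dealings with the platform end before anyone copies from her. Her *rank* is the number of users on the longest chain of sources ending at her, herself included.

**Coalitions.** Users are partitioned into finite coalitions. A coalition shares everything internally, passes nothing outside, and maximizes its members' total payoff. The platform cannot see membership, so a coalition can pose as a smaller one by leaving some members out. A user's *rank* is the size of her coalition.

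In both models the links are exogenous, and ranks are at most $L$, where $L\ge2$. Let $\mu_g$ be the mass of users of rank $g$. Put $F_g=\mu_1+\dots+\mu_g$ and $F_0=0$. Ranks and preferences may be correlated arbitrarily.

### C. Mechanisms and the Price of Anarchy

**Definition II.1.** A *mechanism* is any protocol by which the platform exchanges messages with users, observes their routes, gives them data, and makes or collects payments. It may be randomized and may depend on history.

Each user has one account. She may always *stay out*, in which case she takes a free route, pays nothing, and keeps what she copies. Her *burden* is her travel cost plus her net payment. Her payoff is the value of the PoIs she holds minus her burden. In an *equilibrium*, every user or coalition maximizes expected payoff.

We require that the platform run no expected deficit in any period of any equilibrium. A *non-monetary* mechanism makes and collects no payments.

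**Definition II.2.** The welfare of a period is the average value of users' holdings minus their average travel cost. *Long-run welfare* is the lower limit of its expected time average.

Fix $\lambda$, $L$ and a copying model, and consider all instances whose target flow is optimal and $\lambda$-cheap. The *PoA* of a mechanism is the infimum, over these instances and their equilibria, of long-run welfare divided by $SW^*$. It is zero if some instance has no equilibrium.

Our mechanisms know $\lambda$, $L$, the copying model, the road data and $\bar w$. The algorithms of [1] also use these mean preferences. Our mechanisms are not given the links, the distribution $\mu$, or any individual preference. They are individually rational and exactly budget balanced. The behavior they prescribe is the only best response, up to the choice among free routes.

The **two-path game with cost $c$** will supply all our negative results. It has two parallel paths with costs $c\in(0,\lambda)$ and $0$, and $U(x)=x$ on both. Every user has $w=(1,0)$. The optimal flow sends everyone along the first path. It is $\lambda$-cheap and has $SW^*=1-c$. In this game, "pool" and "holdings" refer to PoIs on the first path.

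Call a mechanism a *posted menu* if it begins each period by offering all users the same finite list of options. Each option consists of a route, a payment and a fraction of the pool. The delivered fractions are either nested or sampled independently. AIR has this form when its fractions are computed from the preceding period's flow.

**Lemma II.3.** *In the forwarding model, every posted menu has PoA zero, for every $\lambda$ and already for $L=2$.*

*Proof.* Take the two-path game. A mass $\varepsilon$ of users has rank 1, and every other user has $d$ distinct sources of rank 1. Choose $\varepsilon+1/d\le c/2$.

Consider a period with pool $x$. Describe an option by its fraction and burden, and include staying out as $(0,0)$. Let all rank-1 users choose the same optimal option $(\gamma,b)$. Then $b\le x$.

For a rank-2 user, a fraction $\gamma'$ adds value $f(\gamma')=(\gamma'-\gamma)_+x$ under nesting, and $f(\gamma')=(1-\gamma)^d\gamma'x$ under independent sampling. For any option $(\gamma',b')$ with $\gamma'>\gamma$, optimality for rank 1 gives

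$$f(\gamma')-f(\gamma)\le(\gamma'-\gamma)x\le b'-b.$$

So she has an optimal option with fraction at most $\gamma$. Let her choose it. Its burden is at most $f(\gamma)\le x/d$.

There is no deficit, so total travel cost is at most total burden. The next pool $x'$ therefore satisfies $cx'\le(\varepsilon+1/d)x$ in expectation. The expected pool at least halves in each period of this equilibrium. ∎

### D. An Identity for Rank Distributions

The following notation treats both copying models together:

$$\text{forwarding: }\ \alpha_j=1,\ \ n_j=\mu_j;\qquad\quad\text{coalitions: }\ \alpha_j=j,\ \ n_j=\sum_{g\ge j}\frac{\mu_g}{g}.$$

On a ladder with $L$ rungs, $n_j$ will be the mass of users who acquire rung $j$ from the platform. The number $\alpha_j$ will be the least number of users whose benefit counts in that decision. In both models,

$$\sum_{j=1}^Ln_j=1,\qquad \alpha_jn_j+F_{j-1}\le1.\tag{3}$$

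Put $h_T=\sum_{j\le T}1/\alpha_j$ and $H=h_L$. Thus $H=L$ for forwarding, and $H$ is the $L$th harmonic number for coalitions. For $0<\theta<1$, define

$$\pi_j(\theta)=\prod_{i=1}^j\Big(1-\frac{\theta}{\alpha_i}\Big),\qquad \psi(\lambda)=\inf_{0<\theta<1}\Big[\frac1{1-\pi_L(\theta)}-\frac\lambda\theta\Big],\tag{4}$$

with $\pi_0=1$. Finally, let

$$G_j(\theta)=(1-\theta)n_j-\frac{\theta F_{j-1}}{\alpha_j}.$$

This is the net gain from rung $j$ when a trip yields one unit of value and costs $\theta$. The rung recruits a mass $n_j$ of drivers. Its size is $\theta/\alpha_j$, and a mass $F_{j-1}$ of users never receives it.

**Lemma II.4.** *In both models, for every rank distribution and every $\theta\in(0,1)$,*

$$\sum_{j=1}^L\pi_{j-1}(\theta)\,G_j(\theta)=\pi_L(\theta).\tag{5}$$

*Proof.* The left side is linear in $\mu$, so assume that all users have rank $g$. Since $\theta\pi_{j-1}/\alpha_j=\pi_{j-1}-\pi_j$, the subtracted terms sum to $\pi_g-\pi_L$.

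For forwarding, the positive terms sum to $(1-\theta)\pi_{g-1}=\pi_g$. For coalitions, they sum to $\frac1g\sum_{j\le g}(1-\theta)\pi_{j-1}$. This also equals $\pi_g$, because $(1-\theta)\pi_{j-1}=j\pi_j-(j-1)\pi_{j-1}$. ∎

## III. New Non-Monetary Mechanism: The Access Ladder

### A. Warm-up: Two Paths and Two Ranks

Take the two-path game with forwarding, $L=2$, and $c$ just below $\lambda\le1/2$. Set aside two slices of size $\lambda$ and publish the rest. A user earns the first slice by driving the costly path. A user who can already show the first slice earns the second by the same trip. Everyone drives. Rank-1 users miss the second slice, so the efficiency is about $1-\lambda\mu_1/(1-\lambda)$.

If few users copy, it is better to set aside only one slice. Nobody then misses any information, but only rank-1 users drive, and the efficiency is $\mu_1$. The two efficiencies cross at $\mu_1=1-\lambda$, where both equal $1-\lambda$. The general design makes the same trade between recruiting drivers and withholding information.

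### B. Generalization: Arbitrary Road and Forwarding Networks

**Mechanism 1 (Access ladder with $T$ rungs).** In each period, set aside $T$ disjoint slices of size $\lambda v$, called rungs $1,\dots,T$, and publish the rest of the pool. Each user may claim one rung. To claim rung $j\ge2$, she must show the content of rung $j-1$. The platform then draws a route from $y$. She receives the claimed rung if she drives that route.

For either copying model, define

$$N_T=\sum_{j\le T}n_j,\qquad W_T=\sum_{j\le T}G_j(\lambda).$$

Call $T$ *sustainable* if $N_T\ge\lambda h_T$. This condition ensures that the drivers recruited by $T$ rungs collect enough PoIs to refill those rungs.

**Proposition III.1.** *In the forwarding model, let $y$ be $\lambda$-cheap and $T$ sustainable. Run Mechanism 1 from a pool containing at least $N_TU_e(y_e)$ on each segment $e$. In every equilibrium, the welfare of every period is at least*

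$$N_T\,SW(y)-\lambda v\sum_{j\le T}F_{j-1}\ \ge\ \frac{W_T}{1-\lambda}\,SW(y).\tag{6}$$

*This does not require an upper bound on ranks.*

*Proof.* Each valued segment has at least $N_Tv\ge T\lambda v$ PoIs in the pool, so the rungs can be formed.

We show by induction that a user of rank $g$ ends with exactly the first $\min(g,T)$ rungs. Her sources have rank at most $g-1$, and one has rank $g-1$ if $g>1$. She therefore copies exactly the first $\min(g-1,T)$ rungs.

If $g\le T$, the only new rung she can claim is rung $g$. It is worth $\lambda v$, which exceeds the cost of every route that can be drawn. So she claims it and drives. If $g>T$, she already holds everything and takes a free route.

The resulting flow is at least $N_Ty$ on every route and costs $N_Tc(y)$. By concavity and nonnegativity, the next pool contains at least $U_e(N_Ty_e)\ge N_TU_e(y_e)$ on each segment. The hypothesis thus holds again in the next period.

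The average value of the whole pool is at least $N_TV(y)$. Rung $j$ is missed by a mass $F_{j-1}$ of users. This gives the left side of (6), and the inequality follows from (2). ∎

**Lemma III.2.** *In either model, if $\lambda H\le1$, some sustainable $T\le L$ has $W_T\ge\pi_L(\lambda)$.*

*Proof.* Choose $T\in\{1,\dots,L\}$ at random with $\Pr[T\ge j]=\pi_{j-1}(\lambda)$. By (5), the expectation of $W_T$ is $\pi_L(\lambda)$. So some $T$ has $W_T\ge\pi_L(\lambda)$.

Suppose that this $T$ is not sustainable. By (3),

$$W_L-W_T=\sum_{j>T}\Big[n_j-\lambda\,\frac{\alpha_jn_j+F_{j-1}}{\alpha_j}\Big]\ge(1-\lambda H)+(\lambda h_T-N_T)>0.$$

We can then use $L$, which is sustainable because $N_L=1\ge\lambda H$. ∎

**Theorem III.3.** *In the forwarding model with $\lambda L\le1$, a non-monetary access ladder has PoA at least $(1-\lambda)^{L-1}$.*

*Proof.* Use $L$ rungs in period 1. By the proof of Proposition III.1, the flow is $y$, and a mass $\mu_j$ of users claims rung $j$. The platform thus learns $\mu$. These users have no stake in later periods, so this use of their claims does not affect their incentives.

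From period 2 onward, use the $T$ of Lemma III.2. By (6), the ratio of welfare to $SW^*$ is at least $\pi_L(\lambda)/(1-\lambda)=(1-\lambda)^{L-1}$. ∎

### C. A Ladder for Coalitions

A coalition that makes a $j$th trip has at least $j$ members, so rung $j$ needs only size $\lambda v/j$. There is a new difficulty when $T<L$. A coalition with spare members could request many routes and drive only the cheapest, which would distort the flow. The next mechanism prevents this by making the reward depend on the cost actually incurred.

**Mechanism 2 (Group ladder with $T$ rungs).** Let $s=\lambda v$. Choose $s'<s$ larger than the cost of every route used by $y$. Set aside a slice of size $sh_T$, fix a nested family of its sub-slices, and publish the rest of the pool.

Users may register in groups, each user in at most one. In a group of $j$ users, $t=\min(j,T)$ members are assigned independent routes drawn from $y$. If they all drive these routes, at total cost $C$, the group receives the sub-slice of size

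$$\ell=sh_t-\frac{s't-C}{j}.$$

Otherwise it receives no sub-slice. Since $0\le C<s't$, we have $0<\ell\le sh_T$.

**Theorem III.4.** *In the coalition model with $\lambda H\le1$, a non-monetary group ladder has PoA at least $\pi_L(\lambda)$.*

*Proof.* Suppose that $T$ is sustainable and the pool contains at least $N_TU_e(y_e)$ on each segment. The reserved slice then exists.

Consider a coalition of size $g$ and ignore the published information. If none of its groups complies, its payoff is at most zero. Otherwise, because sub-slices are nested, only the largest reward matters. Let the group earning it have parameters $j,t,C$. The coalition's payoff is at most

$$g\ell-C=(gsh_t-s't)-\Big(\frac gj-1\Big)(s't-C).$$

The function $t\mapsto gsh_t-s't$ is zero at $t=0$. It is strictly increasing for $t\le g$, since its increments are $gs/t-s'>0$. The subtracted term is positive when $j<g$ and zero when $j=g$.

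Put $t_g=\min(g,T)$. The payoff is therefore at most $gsh_{t_g}-s't_g$. The coalition attains this for every draw by registering as one group, complying, and sending its unassigned members along free routes. Every other outcome pays strictly less.

The mass of assigned drivers is $\sum_g\mu_gt_g/g=N_T$, and their routes are distributed as $y$. The condition on the pool thus persists, as in Proposition III.1. Per member, a coalition receives the value of the whole pool minus $s(h_T-h_{t_g})+s't_g/g$. So welfare is at least

$$N_T\big(V(y)-s'\big)-\lambda v\sum_{j\le T}\frac{F_{j-1}}j\ \ge\ \frac{W_T}{1-\lambda}\big(V(y)-s'\big),\tag{7}$$

where we used $V(y)-s'\ge(1-\lambda)v$.

Use $T=L$ in period 1, so that the registered group sizes reveal $\mu$. Then use the $T$ of Lemma III.2. The claim follows from (7) and $V(y)-s'\ge(1-\lambda)V(y)\ge(1-\lambda)SW^*$. ∎

If all routes used by $y$ have the same cost, we can let $s'$ decrease to that cost. The guarantee from (7) then approaches $\pi_L(\lambda)/(1-\lambda)$.

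## IV. New Monetary Mechanism: The Priced Ladder

With payments, the users who bear the cost need not be the users who drive. The platform can keep everyone driving and raise the money from the rungs that do the least harm. It chooses rung sizes by the following linear program.

$$\textbf{Problem I:}\qquad D=\min_{p\ge0}\ \sum_{j=1}^LF_{j-1}p_j\quad\text{s.t.}\quad\sum_{j=1}^L\alpha_jn_jp_j\ge\lambda,\quad\sum_{j=1}^Lp_j\le1.$$

The objective measures withheld information. The first constraint finances the trips, and the second keeps the rungs within the pool. If $\lambda H\le1$, the point $p^\circ_j=\lambda/\alpha_j$ is feasible for every $\mu$.

**Mechanism 3 (Priced ladder).** Take a feasible $p$ with all coordinates positive. Put

$$\varepsilon=\frac{\lambda v-c(y)}2>0,\qquad\beta=\frac{c(y)+\varepsilon}{v\sum_j\alpha_jn_jp_j}\in(0,1).$$

- **Driving.** Offer each user one route $P$ drawn from $y$. Pay her $c(P)+\varepsilon$ if she drives it.
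- **Access.** Set aside disjoint rungs of sizes $p_1v,\dots,p_Lv$ and publish the rest. Rung $j$ costs $\beta\alpha_jp_jv$. Each user may buy one rung, and must show rung $j-1$ to buy rung $j\ge2$.

**Lemma IV.1.** *If $\lambda H\le1$, then $D\le1-\lambda-\psi(\lambda)$ for every $\mu$.*

*Proof.* By linear programming duality, $D=\lambda\eta-\nu$ for some $\eta,\nu\ge0$ satisfying $\eta\alpha_jn_j-\nu\le F_{j-1}$ for all $j$.

If $\eta=0$, then $D\le0$. Letting $\theta\to1$ in (4) gives $\psi(\lambda)\le1-\lambda$, so the claim holds.

Otherwise put $\theta=1/(1+\eta)$. The dual constraints become $G_j(\theta)\le\nu\theta/\alpha_j$. Multiply by $\pi_{j-1}(\theta)$ and sum over $j$. By (5), we obtain $\pi_L(\theta)\le\nu(1-\pi_L(\theta))$. Hence

$$D\le\frac{\lambda(1-\theta)}\theta-\frac{\pi_L(\theta)}{1-\pi_L(\theta)}=1-\lambda-\Big[\frac1{1-\pi_L(\theta)}-\frac\lambda\theta\Big]\le1-\lambda-\psi(\lambda).\qquad∎$$

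**Theorem IV.2.** *In either copying model with $\lambda H\le1$, a budget-balanced priced ladder has PoA at least $\psi(\lambda)/(1-\lambda)$.*

*Proof.* Every user strictly prefers her offered route, so the flow is $y$ in every period. The rungs exist because $\sum_jp_j\le1$.

Under forwarding, each rung costs less than its value. By the induction in Proposition III.1, a user of rank $g$ copies the first $g-1$ rungs and buys rung $g$.

A coalition of size $g$ can buy at most $g$ rungs and must buy them in order. Its surplus from rung $j\le g$ is $(g-\beta j)p_jv>0$. So it buys exactly the first $g$ rungs.

In both models, a mass $n_j$ of users buys rung $j$. Revenue is therefore $c(y)+\varepsilon$, which equals the payment to drivers. By (2), the welfare is

$$SW(y)-v\sum_jF_{j-1}p_j\ \ge\ SW(y)\Big(1-\frac{\sum_jF_{j-1}p_j}{1-\lambda}\Big).$$

Use $p^\circ$ in period 1. Since $\sum_j\alpha_jn_jp_j^\circ=\lambda$, this needs no knowledge of $\mu$. The sales reveal all $n_j$, and hence $\mu$. Let $p^*$ solve Problem I, and use $(1-1/\tau)p^*+p^\circ/\tau$ in period $\tau$. The long-run ratio is at least $1-D/(1-\lambda)$, and Lemma IV.1 completes the proof. ∎

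## V. Upper Bounds for All Mechanisms

Let $I(c,\mu)$ be the two-path game with cost $c$ and a rank distribution $\mu$ of full support. In the forwarding model, users are served in order of rank. After rank $g-1$ has been served, each user of rank $g$ draws one source uniformly from it. In the coalition model, coalition sizes are chosen to give the distribution $\mu$.

The bounds below allow any initial pool and allow the platform to know $\mu$. We first show that every mechanism obeys the constraints of a ladder.

**Lemma V.1.** *For every mechanism and every equilibrium on $I(c,\mu)$, there are $x\in[0,1]$ and $p\ge0$ such that the long-run welfare $S$ satisfies*

$$\sum_jp_j\le x,\qquad cx\le\sum_j\alpha_jn_jp_j,\qquad S\le(1-c)x-\sum_jF_{j-1}p_j.\tag{8}$$

*For a non-monetary mechanism, also $p_1\le c$.*

*Proof.* Fix a period. Let $x^-$ be its expected pool and $x^+$ its expected flow on the costly path. Let $a_g$ and $b_g$ be the expected holdings and burden per user of rank $g$. Define

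$$A_g=\max_{i\le g}a_i,\qquad p_1=\max(b_1,0),\qquad p_j=A_j-A_{j-1}\quad(j\ge2).$$

A rank-1 user can stay out, so $p_1\le a_1$. Hence $\sum_jp_j\le A_L\le x^-$. Without money, a burden is just a travel cost, so $p_1\le c$.

Under forwarding, $a_g\ge a_{g-1}$. A user of rank $g\ge2$ who stays out keeps her source's holdings, whose expectation is $a_{g-1}$. Thus $a_g-b_g\ge a_{g-1}$, which gives $b_g\le p_g$.

For a coalition of size $g\ge2$, choose $j<g$ with $a_j=A_{g-1}$. The coalition can let $j$ members imitate a random coalition of size $j$ while the others stay out. Thus $g(a_g-b_g)\ge ga_j-jb_j$, which gives $gb_g\le jb_j+gp_g$. By induction, $gb_g\le\sum_{i\le g}ip_i$.

In both models, the absence of a deficit now yields

$$cx^+\le\sum_g\mu_gb_g\le\sum_j\alpha_jn_jp_j.$$

Moreover, $a_g\le A_L-\sum_{j>g}p_j$. The expected welfare of the period is therefore at most $x^--cx^+-\sum_jF_{j-1}p_j$.

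These inequalities are linear in $(x^-,x^+,p)$. Average them over the first $m$ periods. The averages of $x^-$ and $x^+$ differ by at most $1/m$. Passing to a convergent subsequence proves (8). ∎

Next we construct rank distributions that leave the designer no useful choice among rungs.

**Lemma V.2.** *In either model and for each $\theta\in(0,1)$, there are rank distributions $\mu^\theta$ and $\tilde\mu^\theta$ of full support such that:*

1. *Under $\mu^\theta$, we have $G_1(\theta)=\pi_L(\theta)$ and $G_j(\theta)=0$ for $j\ge2$.*
2. *Under $\tilde\mu^\theta$, we have $\alpha_jG_j(\theta)=\theta\pi_L(\theta)/(1-\pi_L(\theta))$ for every $j$.*

*Proof.* Write $\pi_j=\pi_j(\theta)$. Define $\mu^\theta$ by $F_L=1$ and $F_{j-1}=(1-\theta)\pi_L/\pi_j$ for $2\le j\le L$. The numbers $F_1,\dots,F_L$ are positive and strictly increasing.

We claim that $\alpha_jn_j=\theta\pi_L/\pi_j$ for $j\ge2$. For $j=L$, this reads $\mu_L=\theta$, which holds. For $2\le j<L$, both models satisfy

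$$\alpha_jn_j=\mu_j+\Big(1-\frac1{\alpha_{j+1}}\Big)\alpha_{j+1}n_{j+1},\qquad\mu_j=\frac{\theta(1-\theta)\pi_L}{\alpha_{j+1}\pi_{j+1}}.$$

Downward induction gives

$$\alpha_jn_j=\frac{\theta\pi_L}{\pi_{j+1}}\Big(1-\frac\theta{\alpha_{j+1}}\Big)=\frac{\theta\pi_L}{\pi_j}.$$

So $G_j(\theta)=0$ for $j\ge2$, and (5) gives $G_1(\theta)=\pi_L$.

Let $\delta_1$ be the point mass at rank 1, and put $\tilde\mu^\theta=(\mu^\theta-\pi_L\delta_1)/(1-\pi_L)$. This has full support because $\mu_1^\theta=\pi_L/(1-\theta/\alpha_2)>\pi_L$. Under $\delta_1$, we have $G_1=1-\theta$ and $\alpha_jG_j=-\theta$ for $j\ge2$. The second claim follows by linearity. ∎

**Theorem V.3 (Main theorem).** *Consider either copying model of Section II, with $0<\lambda<1$ and $L\ge2$.*

1. *If $\lambda H>1$, every mechanism has PoA zero, with or without money.*
2. *If $\lambda H\le1$, the best PoA with money is exactly $\psi(\lambda)/(1-\lambda)$.*
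3. *If $\lambda H\le1$, the best non-monetary PoA is exactly $(1-\lambda)^{L-1}$ for forwarding. For coalitions, it lies between $\pi_L(\lambda)$ and $\pi_L(\lambda)/(1-\lambda)$.*

*Proof.* Theorems III.3, III.4 and IV.2 give the lower bounds on the PoA.

For the upper bounds, first take $I(c,\tilde\mu^\theta)$. By Lemma V.2,

$$F_{j-1}=\frac{1-\theta}\theta\,\alpha_jn_j-\frac{\pi_L(\theta)}{1-\pi_L(\theta)}.$$

Substitute this in the last inequality of (8) and apply the first two. This gives

$$S\le x\Big[\frac1{1-\pi_L(\theta)}-\frac c\theta\Big].\tag{9}$$

If $\lambda H>1$, choose $c<\lambda$ with $cH>1$. Since $1-\pi_L(\theta)=\theta H+O(\theta^2)$, the bracket is negative for small $\theta$. So $S\le0$. Welfare is nonnegative because users may stay out and there is no deficit. This proves part 1.

If $\lambda H\le1$, the bracket is positive, since $1-\pi_L(\theta)\le\theta H$. Use $x\le1$ in (9) and divide by $SW^*=1-c$. Let $c\uparrow\lambda$, and take the infimum over $\theta$. This proves part 2.

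For a non-monetary mechanism, take $I(c,\mu^c)$. By (8), Lemma V.2 and $p_1\le c$,

$$S\le\frac1c\sum_j\big[(1-c)\alpha_jn_j-cF_{j-1}\big]p_j=\frac1c\sum_j\alpha_jG_j(c)\,p_j=\frac{p_1}c\,\pi_L(c)\le\pi_L(c).$$

Divide by $1-c$ and let $c\uparrow\lambda$. This proves part 3. ∎

**Remark V.4.** On $I(c,\mu)$ with $cH<1$, priced ladders are optimal in the limit for every $\mu$ of full support. If $x>0$ in (8), then $p/x$ is feasible for Problem I with $\lambda=c$. So no mechanism obtains more than $1-c-D$. Mechanism 3 approaches this value as $\lambda\downarrow c$.

## VI. Consequences and Numerical Examples

Under forwarding, the best guarantee is bounded below by an absolute constant all the way to the threshold.

**Corollary VI.1.** *In the forwarding model with $\lambda L\le1$, the best PoA is at least $1/e$ without money and at least $1/2$ with money. At $\lambda=1/L$, the first tends to $1/e$ as $L\to\infty$, and the second equals $1/2$.*

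*Proof.* The first claims follow from $(1-\lambda)^{L-1}\ge(1-1/L)^{L-1}$, which decreases to $1/e$.

For the others, put $q=1-\theta$. Concavity of $i\mapsto1-q^i$ gives

$$\frac1{1-q^L}-\frac1{L\theta}=\frac1L\sum_{i=0}^{L-1}\frac{1-q^i}{1-q^L}\ge\frac1L\sum_{i=0}^{L-1}\frac iL=\frac{1-1/L}2,$$

with equality in the limit $q\to1$. Adding $(1/L-\lambda)/\theta\ge(1/L-\lambda)/2$ shows that $\psi(\lambda)\ge(1-\lambda)/2$, with equality at $\lambda=1/L$. ∎

An optimal flow may neglect a valued path, and then it need not be $\lambda$-cheap. A small change of target handles this case.

**Corollary VI.2.** *Consider $k$ parallel paths with largest cost $c_{\max}$, and suppose that $u=\min_eU_e(1/k)>0$. In either copying model, let $c_{\max}H/u<\delta\le1$. A non-monetary ladder, started from the pool of its target flow, obtains at least $(1-\delta)SW^*$ in every equilibrium.*

*Proof.* Let $y^*$ be optimal. Take the target $y=(1-\delta)y^*+\delta(1/k,\dots,1/k)$. Concavity gives $v\ge\delta u$ and $V(y)\ge(1-\delta)V(y^*)+\delta u$.

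Put $\lambda=\delta u/(Hv)$. Then $y$ is $\lambda$-cheap and $\lambda H\le1$. The derivations of (6) and (7) do not use optimality of $y$. With $T=L$, their left sides are at least

$$V(y)-\lambda vH\ge(1-\delta)V(y^*)\ge(1-\delta)SW^*.\qquad∎$$

In the negligible-cost regime of [1], the efficiency thus tends to one for fixed $k$ and $L$, despite copying and without money.

Forwarding chains can also be short in a large connected social network.

**Corollary VI.3.** *Suppose that users belong to finite social networks of any size and maximum degree $\Delta$. They are served in uniformly random order, and each copies from all her earlier neighbors. Let the target flow be optimal and $\lambda$-cheap, and put $T=\lceil\max\{6\Delta,\log_2(1/\lambda)\}\rceil$. If $\lambda(T+1)\le1$, Mechanism 1 obtains at least $\big(1-\frac{\lambda T}{1-\lambda}\big)SW^*$ in every equilibrium.*

*Proof.* We count increasing paths as in [14]. A user of rank above $T$ ends a path of $T+1$ users served in increasing order. There are at most $\Delta^T$ candidate paths, each increasing with probability $1/(T+1)!$. Hence

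$$1-F_T\le(e\Delta/T)^T\le2^{-T}\le\lambda.$$

So $N_T\ge1-\lambda\ge\lambda T$, and $T$ is sustainable. By (6), the efficiency is at least $1-\lambda-\lambda(T-1)/(1-\lambda)$, which is at least the stated bound. ∎

For a numerical example, take $\lambda=0.1$. Under forwarding, the best non-monetary PoA is $0.9$ for $L=2$, about $0.66$ for $L=5$, and about $0.39$ for $L=10$. Money raises the last value to $0.5$. For $L=11$, both optima are zero. With coalitions, both remain positive for $L=12{,}000$, since the corresponding harmonic number is below $10$.

The Los Angeles instance of [1] has six paths, 2,000 users and at least 2,116 PoIs per path. Its PoI functions give $u>307$. Take $c_{\max}=10$, the low end of the range used there. Corollary VI.2 then guarantees more than 83% of the optimum against chains of five users. It guarantees more than 73% against coalitions of up to 2,000 users.

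## VII. Concluding Remarks

We have determined when a platform can sustain information collection using information that its users can copy. The threshold is $\lambda L=1$ for forwarding and $\lambda\sum_{j\le L}1/j=1$ for closed coalitions, with or without money. Below these thresholds, ladders attain the optimal PoA in three of the four cases. For coalitions without money, a factor $1-\lambda$ remains between our bounds.

The results assume one account per user, exogenous links, known mean preferences and an initial stock of PoIs. The forwarding model also assumes that a user's dealings with the platform end before she is copied, which excludes punishing her afterward. It remains open how the thresholds change when users choose their links or leaks can be traced.
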